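# Supersymmetric SYK couplings and the stable periodic table

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the eight-fold classification of the $\mathcal N=1$ supersymmetric Sachdev-Ye-Kitaev (SYK) model extends from symmetry to topology. For an even number $N$ of Majorana fermions, we study the space of cubic couplings that break supersymmetry. When high-energy levels may be added by an explicit block of eight Majoranas, this space has the homotopy type of $O$, $U/Sp$, $Sp$ or $U/O$ for $N\equiv0,2,4,6 \bmod 8$. We also show that, for large $N$, the unit ball of Altland-Zirnbauer matrices with up to $cN^{3/2}$ levels is reproduced continuously as the low-energy sector of tuned cubic supercharges. The exponent $3/2$ is optimal. Consequences include exact Wishart-Laguerre spectra from suitably correlated cubic couplings, and a one-sided bound on hard-edge repulsion for independent Gaussian couplings.

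## 1 Introduction

A symmetry class carries two kinds of information. Its Gaussian matrices define an ensemble with characteristic level statistics [1]. Its invertible matrices form a space whose stable homotopy groups obey Bott periodicity [2] and give the periodic table of topological phases [3]. The second kind of information depends on which interactions are allowed. For instance, quartic terms reduce the classification of time-reversal invariant Majorana chains from $\mathbb Z$ to $\mathbb Z_8$ [4].

The $\mathcal N=1$ SYK model [5] has Hamiltonian $H=Q^2$, with $Q$ cubic in $N$ Majorana fermions. Li, Liu, Xin and Zhou [6] showed that $Q$ belongs to class BDI, DIII, CII or CI according to $N\bmod 8$, and proposed Wishart-Laguerre ensembles for $H$. The classification was extended and tested numerically in [7, 8]. However, cubic supercharges fill only $\binom N3$ of the roughly $2^{N-2}$ dimensions of their class. The restriction has visible effects: with Gaussian couplings, the rescaled density of $Q$ tends to two atoms, not to a semicircle [9].

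This suggests a question. Does so thin a slice have the topology of its symmetry class? Cubic couplings might miss some invariants of the periodic table. They might also have extra invariants, which only higher interactions can remove.

Supersymmetric quantum mechanics with unrestricted supercharges is known to model real K-theory [10, 11]. In that setting one compares theories after adding massive degrees of freedom, as in [12]. The topological effect of spatial locality on supercharges of free systems is studied in [13], and weak interactions are treated in [14]. To our knowledge, no classification has been given for interacting supercharges of bounded degree.

We show that, stably, cubic couplings miss no invariant and have no extra ones (Theorem 1). Here "stably" allows one explicit operation, which adds eight Majoranas and keeps the supercharge cubic. Without it the two spaces are inequivalent for every even $N\ge10$. We then determine how much of the matrix class fits into a fixed number of fermions. The largest matrix space that can be reproduced at low energy has of order $N^{3/2}$ levels (Theorem 2). The couplings that do this are tuned and have widely separated scales, so the result is not a universality theorem for Gaussian couplings.

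The method comes from perturbative gadgets [15, 16] and low-energy simulation [17, 18]. In particular, our degree reduction adapts the subdivision gadget of [16]. Supersymmetric systems have also been used to encode hard computational problems [19, 20]. The usual gadgets do not apply directly here, because a supercharge cannot be shifted by a constant. Moreover, a decoupled ancilla either breaks supersymmetry at its own scale or multiplies the number of light states. We overcome this with a cubic supercharge built on the strong-coupling doublet of the two-channel Kondo model [21].

Section 2 fixes the models and the notion of simulation. Section 3 gives the topological classification. Section 4 constructs the Wishart-Laguerre sectors, and Section 5 lists open problems. Two perturbative lemmas are proved in the appendix.

## 2 Review of the models

### 2.1 The supercharge and its symmetry class

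Throughout, $N\ge4$ is even. The Hermitian operators $\gamma_1,\dots,\gamma_N$ obey $\{\gamma_a,\gamma_b\}=2\delta_{ab}$ and act irreducibly on $\mathcal H_N$. Let $\mathcal C_N$ be the space of cubic supercharges
$$Q=i\sum_{a<b<c}C_{abc}\gamma_a\gamma_b\gamma_c,\qquad C_{abc}\in\mathbb R .$$
Supersymmetry is broken exactly when $Q$ is invertible.

Write $\Gamma=(-1)^F$. Let $T$ be the antiunitary operator, unique up to a phase, with $T\gamma_aT^{-1}=-\gamma_a$. It is whichever of the two antiunitaries in [6] commutes with $Q$. For $I=\{a_1<\dots<a_q\}$, the Hermitian *monomial* $\gamma_I=i^{q(q-1)/2}\gamma_{a_1}\cdots\gamma_{a_q}$ satisfies
$$T\gamma_IT^{-1}=(-1)^{q(q+1)/2}\gamma_I. \tag{2.1}$$

A *supercharge* will mean a Hermitian operator that anticommutes with $\Gamma$ and commutes with $T$. By (2.1), the supercharges on $\mathcal H_N$ form the real span $\mathcal A_N$ of the monomials of degree $3 \bmod 4$. We will compare
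$$\mathcal M_N=\{Q\in\mathcal C_N\text{ invertible}\}\quad\text{and}\quad\mathcal F_N=\{Q\in\mathcal A_N\text{ invertible}\}.$$

The signs in $T^2=\pm1$ and $T\Gamma=\pm\Gamma T$ depend only on $N\bmod8$. Consider any finite-dimensional Hilbert space with these signs that carries an invertible supercharge. In a suitable basis its supercharges are $\begin{pmatrix}0&B\\B^\dagger&0\end{pmatrix}$, with $B$ as follows [1, 6].

| $N\bmod 8$ | Class | $B$ | $(\alpha,\beta)$ | $\mathcal R(m)$ |
|---|---|---|---|---|
| 0 | BDI | real, $m\times m$ | $(0,1)$ | $O(m)$ |
| 2 | DIII | complex skew-symmetric, $2m\times2m$ | $(1,4)$ | $U(2m)/Sp(m)$ |
| 4 | CII | quaternion, $m\times m$ | $(3,4)$ | $Sp(m)$ |
| 6 | CI | complex symmetric, $m\times m$ | $(1,1)$ | $U(m)/O(m)$ |

We call this matrix space $\mathcal A(m)$, and its closed unit ball in operator norm $\mathbb B(m)$. Its dimension is
$$d_m=m(\alpha+1)+\beta m(m-1)\ge m^2 .$$
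The invertible elements deformation retract, through $Q\mapsto\operatorname{sgn}Q$, onto $\mathcal R(m)=\{Q^2=1\}$.

The *levels* $E_1\le\dots\le E_m$ are the eigenvalues of $Q^2$, with the two-fold or four-fold degeneracy of the class removed. A Gaussian element of $\mathcal A(m)$ gives them the Wishart-Laguerre density
$$\text{const}\cdot\prod_{j<k}|E_j-E_k|^\beta\prod_kE_k^{(\alpha-1)/2}e^{-m\beta E_k/4}. \tag{2.2}$$

### 2.2 Low-energy simulation

A *family* is a continuous map from a compact space $Z$ to operators. An *embedding* is an isometry $W$ that intertwines $\Gamma$ and $T$. A family of supercharges $Q'$ is a *$\delta$-simulation* of a family $Q$ if, for some fixed embedding $W$,
$$\|(Q'(z)-i)^{-1}-W(Q(z)-i)^{-1}W^\dagger\|\le\delta\qquad\text{for all }z\in Z. \tag{2.3}$$
Simulations compose, and their errors add. We say that $Q$ *has cubic simulations on $N$ Majoranas* if for every $\delta>0$ it has a $\delta$-simulation with values in $\mathcal C_N$.

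We need two standard facts, stated in a form that respects the symmetries.

**Lemma 1.** *Let $D$ be a supercharge whose kernel is the range of an embedding $W$. Put $P=WW^\dagger$, and let $D^{-1}$ be the inverse on the complement of the kernel. Let $V_0,V_1$ be families of supercharges with $PV_1P=0$. Then $\Lambda^2D+\Lambda V_1+V_0$ is an $O(1/\Lambda)$-simulation of $W^\dagger(V_0-V_1D^{-1}V_1)W$.*

**Lemma 2.** *For every $\eta>0$ there is $\delta>0$ with the following property. If $Q'$ is a $\delta$-simulation of $Q$ and $\|Q(z)\|\le1$, then*
$$U^\dagger Q'U=WFW^\dagger\oplus G,\qquad \|U-1\|\le\eta,\quad\|F-Q\|\le\eta,\quad|G|\ge1/\eta .$$
*Here $U$ is a family of unitaries commuting with $\Gamma$ and $T$, and $F,G$ are families of supercharges.*

## 3 Topological classification

We first construct a cubic operation that adds only high-energy levels. Virtual transitions to these levels will then be used to lower the degree of an arbitrary supercharge.

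### 3.1 A screening block

Choose an ordered triple of Majoranas, say $\gamma_1,\gamma_2,\gamma_3$, and put
$$\theta=-i\gamma_1\gamma_2\gamma_3,\qquad\sigma_a=\theta\gamma_a\quad(a=1,2,3).$$
The involution $\theta$ commutes with the triple and anticommutes with every other Majorana. The $\sigma_a$ are quadratic and obey the Pauli algebra.

Add eight Majoranas, written as complex fermions $c_{\kappa s}$ with channel $\kappa=1,2$ and spin $s=\uparrow,\downarrow$. On $\mathcal H_{N+8}=\mathcal H_N\otimes\mathcal H_8$, the old operators act on the first factor and the new fermions act as $\Gamma\otimes c_{\kappa s}$. Let $S=S^{(1)}+S^{(2)}$ be the total spin of the two channels. Define
$$K=2+\sigma\cdot S,\qquad D=\theta K=2\theta+\sum_{a=1}^3\gamma_aS_a. \tag{3.1}$$
Each $S_a$ is a real combination of quadratic monomials, so $D\in\mathcal C_{N+8}$.

**The kernel.** The space $\mathcal H_8$ contains five singlets, four doublets and one triplet. On these, $K$ has eigenvalues $\{2\}$, $\{\frac12,\frac52\}$ and $\{0,3\}$ respectively. The zero eigenvalue occurs when the triplet combines with $\sigma/2$ to spin $\frac12$. Hence $\dim\ker D=\dim\mathcal H_N$, and $|D|\ge\frac12$ on the complement of the kernel.

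Choose an orthonormal basis of the triplet with $S_at_b=i\sum_c\epsilon_{abc}t_c$, and set
$$Wv=\frac1{\sqrt3}\sum_a\sigma_av\otimes t_a .$$
The Pauli algebra gives $(\sigma\cdot S)W=-2W$. Thus $W$ is an isometry onto $\ker D$. Write $P=WW^\dagger$.

**First order.** An operator $Y$ on $\mathcal H_N$ has $W^\dagger YW=\frac13\sum_a\sigma_aY\sigma_a$. This fixes the monomials that contain none or all of the triple, and multiplies the others by $-\frac13$. Let $Y^\flat$ be obtained from $Y$ by multiplying the latter monomials by $-3$. Then
$$W^\dagger Y^\flat W=Y, \tag{3.2}$$
and $Y\mapsto Y^\flat$ preserves degrees.

The map $W$ intertwines $\Gamma$, since the triplet and the $\sigma_a$ are even. The operator $T$ preserves $\ker D$, and by (3.2) the antiunitary $W^\dagger TW$ anticommutes with every $\gamma_a$. It therefore equals $T$ up to a phase. We absorb this phase into $W$, which makes $W$ an embedding.

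**Second order.** Put $\xi=\sqrt{5/8}\,(c_{1\uparrow}+c_{1\uparrow}^\dagger)$. In the triplet each channel is singly occupied. On the range of $\xi P$, channel 1 is therefore empty or full. This gives $P\xi P=0$, and on that sector $K=2+x$ with $x=\sigma\cdot S^{(2)}$.

There $x^2+x=\frac34$, so $K^{-1}=\frac45(1-x)$. The operator $x$ commutes with $\xi$. The compression of $S^{(2)}$ to the triplet is $S/2$, so $PxP=-P$. Consequently
$$P\xi K^{-1}\xi P=\tfrac58\cdot\tfrac45\cdot2\,P=P .$$

Now let $X$ be a real combination of monomials of degree $2\bmod4$ in the old Majoranas outside the triple. It commutes with $\theta$, $\sigma_a$, $K$ and $\xi$, and $V=\xi X$ is a supercharge with $PVP=0$. Since $\xi$ anticommutes with $\theta$, we get $W^\dagger VD^{-1}VW=-\theta X^2$.

Lemma 1 now gives the rule on which the rest of the paper depends. For any family of such $X$ and any family $Y$ in $\mathcal A_N$,
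$$\boxed{\ \pm\Lambda^2D+\Lambda\,\xi X+Y^\flat\ \text{ is an }O(1/\Lambda)\text{-simulation of }\ Y\pm\theta X^2.\ } \tag{3.3}$$

### 3.2 Stabilization

For $Q\in\mathcal F_N$ define
$$s(Q)=Q^\flat+\lambda(Q)D,\qquad\lambda(Q)=5\|Q^\flat\|^2\|Q^{-1}\|. \tag{3.4}$$
To check invertibility, put $a=\|Q^\flat\|$ and $g=\|Q^{-1}\|^{-1}$, so that $g\le a$. For $\lambda\ge\lambda(Q)$ and $0\le u\le1$, consider
$$\lambda D+uQ^\flat+(1-u)WQW^\dagger. \tag{3.5}$$
Its block on $\ker D$ is $Q$, and its off-diagonal blocks have norm at most $a$. The singular values of the remaining block are at least $\lambda/2-a\ge3a^2/(2g)$. The Schur complement thus differs from $Q$ by at most $2g/3$, so (3.5) is invertible.

Hence $s$ is a continuous map of pairs $(\mathcal F_N,\mathcal M_N)\to(\mathcal F_{N+8},\mathcal M_{N+8})$. On $\mathcal F_N$, the path (3.5) followed by $\operatorname{sgn}$ deforms it to $Q\mapsto\operatorname{sgn}Q\oplus\operatorname{sgn}D$. This is the usual addition of trivial levels, $\mathcal R(m)\subset\mathcal R(16m)$.

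Up to homotopy of maps of pairs, $s$ does not depend on the triple. Indeed, the construction works in any frame of Majoranas rotated by $SO(N)$, and depends continuously on the frame. The group is connected, and for $N\ge4$ every ordered triple begins an oriented frame.

Let $\mathcal M_\infty\subset\mathcal F_\infty$ be the mapping telescopes of $s$ along $N,N+8,N+16,\dots$. By the above, $\mathcal F_\infty$ is homotopy equivalent to $\bigcup_m\mathcal R(m)$. It remains to compare it with $\mathcal M_\infty$.

### 3.3 Reduction of the degree

Suppose that a family $Q$ uses cubic monomials together with monomials $\gamma_I$ from a fixed list, each of degree at least seven. The *excess* of the list is $\sum_I(|I|-3)/4$.

Choose one $\gamma_I$ from the list, with coefficient $c(z)$. Factor it as $\gamma_I=\theta AB$ on disjoint sets of Majoranas. Here $\theta$ belongs to a triple, $A$ is a quadratic monomial, and $\pm B$ is a monomial of degree $|I|-5$. Put
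$$X=\sqrt{|c|/2}\,\big(A+\operatorname{sgn}(c)B\big),\qquad\text{so that}\qquad\theta X^2=|c|\theta+c\gamma_I .$$
The operator $X$ is continuous in $z$ and vanishes where $c=0$. Attach a screening block to this triple, and define
$$Q_u=\Lambda^2D+u\Lambda\,\xi X+(Q-u^2\theta X^2)^\flat,\qquad0\le u\le1. \tag{3.6}$$
By (3.3), $Q_u$ is an $O(1/\Lambda)$-simulation of $Q$, uniformly in $u$.

In $Q_1$ the monomial $\gamma_I$ has disappeared. The only new term that may fail to be cubic is $\xi B$, of degree $|I|-4$. Thus eight Majoranas lower the excess by one. Iterating, a family of excess $k$ has cubic simulations on $N+8k$ Majoranas.

Now suppose that $Q$ takes values in $\mathcal F_N$. A Hermitian operator is invertible exactly when its resolvent at $i$ has norm below one. By compactness and (2.3), every $Q_u(z)$ is therefore invertible for large $\Lambda$. Take also $\Lambda^2\ge\max_z\lambda(Q(z))$, with $\lambda$ computed for the chosen triple. We deform $s\circ Q$ to $Q_1$ in three stages:

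- rotate the standard triple to the chosen one;
- raise the coefficient of $D$ to $\Lambda^2$, as (3.5) allows;
- move $u$ from $0$ to $1$ in (3.6).

All three stages stay in $\mathcal F_{N+8}$. If $Q(z)$ is cubic, then $X(z)=0$, so the whole path at $z$ is cubic. Apply $s^{k-1}$ to this deformation, and use induction on the excess for $Q_1$. We obtain the following.

**Proposition 3.** *Let $k=\frac14\sum_{q\equiv3\bmod4}(q-3)\binom Nq$. For every family $Q:Z\to\mathcal F_N$, the family $s^k\circ Q$ is homotopic in $\mathcal F_{N+8k}$ to a family in $\mathcal M_{N+8k}$. At each $z$ for which $Q(z)$ is cubic, the homotopy stays in $\mathcal M_{N+8k}$.*

### 3.4 The periodic table of cubic supercharges

A map from a disc and its boundary to $(\mathcal F_\infty,\mathcal M_\infty)$ lies in a finite part of the telescopes. That part retracts onto some $(\mathcal F_{N'},\mathcal M_{N'})$. Proposition 3 then deforms the map, as a map of pairs, into $\mathcal M_\infty$. This holds for discs of every dimension, including zero, so the inclusion is a weak homotopy equivalence.

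Both telescopes are built from open subsets of Euclidean spaces, and so have the homotopy type of CW complexes. Whitehead's theorem makes the inclusion a homotopy equivalence. Applying Proposition 3 to $Z\times[0,1]$ also gives a statement at a finite stage. We have proved:

**Theorem 1.** *Let $N\ge4$ be even, and stabilize by (3.4). The inclusion $\mathcal M_\infty\to\mathcal F_\infty$ is a homotopy equivalence. Moreover, if two families in $\mathcal M_N$ are homotopic in $\mathcal F_N$, then their images under $s^k$ are homotopic in $\mathcal M_{N+8k}$, with $k$ as in Proposition 3.*

Bott's theorem [2] now gives $\pi_j(\mathcal M_\infty)=\pi_{N+j}(O)$. The groups have period eight in $j$, and are collected in the following table.

| $N\bmod8$ | $\mathcal M_\infty$ | $\pi_0$ | $\pi_1$ | $\pi_2$ | $\pi_3$ | $\pi_4$ | $\pi_5$ | $\pi_6$ | $\pi_7$ |
|---|---|---|---|---|---|---|---|---|---|
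| 0 | $O$ | $\mathbb Z_2$ | $\mathbb Z_2$ | 0 | $\mathbb Z$ | 0 | 0 | 0 | $\mathbb Z$ |
| 2 | $U/Sp$ | 0 | $\mathbb Z$ | 0 | 0 | 0 | $\mathbb Z$ | $\mathbb Z_2$ | $\mathbb Z_2$ |
| 4 | $Sp$ | 0 | 0 | 0 | $\mathbb Z$ | $\mathbb Z_2$ | $\mathbb Z_2$ | 0 | $\mathbb Z$ |
| 6 | $U/O$ | 0 | $\mathbb Z$ | $\mathbb Z_2$ | $\mathbb Z_2$ | 0 | $\mathbb Z$ | 0 | 0 |

Any ball of couplings whose boundary carries a nonzero invariant contains a point of unbroken supersymmetry, although the Witten index vanishes identically.

Two comments show the limits of the theorem.

- Degree three is the lowest possible. The invertible linear supercharges form $\mathbb R^N\setminus\{0\}$, which has no homotopy below dimension $N-1$.
- Stabilization is necessary. For $N\ge10$, the space $\mathcal F_N$ retracts onto a closed manifold of dimension at least $\binom N3$; at $N=10$ both numbers are $120$. Its top mod 2 homology is nonzero. The open set $\mathcal M_N\subset\mathcal C_N$ has no homology in that degree.

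## 4 Wishart-Laguerre sectors

Proposition 3 treats each monomial separately, which costs many Majoranas. We now find the true order of the cost. The goal is to decide for which $m$ the ball $\mathbb B(m)$, viewed as the identity family, has cubic simulations on $N$ Majoranas.

### 4.1 The upper bound

Suppose that $d_m>\binom N3$. By the Borsuk-Ulam theorem, any continuous map from the boundary of $\mathbb B(m)$ to $\mathcal C_N$ takes the same value at some pair $\pm Q$. For $\|Q\|=1$, however,
$$\|(Q-i)^{-1}-(-Q-i)^{-1}\|=\|2Q(1+Q^2)^{-1}\|=1 .$$
So (2.3) fails for $\delta<\frac12$. Cubic simulations therefore require $m^2\le d_m\le\binom N3$.

### 4.2 A construction of matching size

The saving comes from (3.3), in which one block can carry an arbitrary quadratic operator $X$, and hence of order $N^2$ parameters.

Choose $n\in\{4,6,8,10\}$ with $n\equiv N\bmod8$. For $r\ge3$, choose $r^2\le\ell\le r^2+3$ so that $p=1+\ell+r$ is divisible by four. Equip
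$$\mathcal L=\mathcal H_n\otimes\mathbb C^\ell\otimes\mathbb C^r$$
with $\Gamma\otimes1$ and with $T$ times complex conjugation. This space has at least $r^3$ levels. For $m\le r^3$, the family $\mathbb B(m)$ is simulated on $\mathcal L$ by adjoining a large, fixed invertible block. It is therefore enough to simulate an arbitrary family on $\mathcal L$.

By (2.1), such a family has the form
$$Q=\sum_{|I|\text{ odd}}\gamma_I\otimes M_I .$$
The Hermitian matrix $M_I$ is real for $|I|\equiv3$ and imaginary for $|I|\equiv1\bmod4$. Fix a basis $f_1,\dots,f_{r^2}$ of the Hermitian $r\times r$ matrices, and write $M_I=\sum_\nu h_{I\nu}\otimes f_\nu$ with $h_{I\nu}$ Hermitian.

**Step 1: two one-particle registers.** Add $p$ complex modes $a_0,a_1,\dots,a_\ell,b_1,\dots,b_r$ to the $n$ Majoranas. Put $\zeta=1-2a_0^\dagger a_0$. Let $n_a$ count the particles in $a_1,\dots,a_\ell$, and $n_b$ those in $b_1,\dots,b_r$. Define
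$$\Omega=\prod_{i=0}^{\ell}(a_i+a_i^\dagger)\prod_{j=1}^r(b_j+b_j^\dagger).$$
Since $4\mid p$, this is a Hermitian involution. Conjugation by $\Omega$ sends each annihilator to minus its adjoint. Set
$$K_0=\big[\zeta(\ell-2n_a)-\ell+2\big]+\sqrt2\,\big[\zeta(r-2n_b)-r+2\big]+\sqrt3\,\big[\Omega-1\big].$$
The three brackets commute and have integer eigenvalues, so $\ker K_0$ is their common kernel. It has the orthonormal basis
$$w_{ij}=\tfrac1{\sqrt2}(1+\Omega)\,a_i^\dagger b_j^\dagger|0\rangle,\qquad1\le i\le\ell,\quad1\le j\le r .$$
With $\theta=-i\gamma_1\gamma_2\gamma_3$, these vectors define an isometry $W_0$ from $\mathcal L$ onto the kernel of the supercharge $\theta K_0$.

For a Hermitian $\ell\times\ell$ matrix $h$, put
$$\hat h=\sum_{i,j=1}^\ell\Big(h-\frac{\operatorname{tr}h}{\ell-2}\,\mathbb 1\Big)_{ij}\big(a_i^\dagger a_j-\tfrac12\delta_{ij}\big).$$
This is a real combination of quadratic monomials, and it acts as $h$ on one-particle states. Define $\hat f$ in the same way on the $b$ modes. We have $\Omega\hat h\Omega=-\hat{\bar h}$, the same relation for $\hat f$, and $\Omega\zeta\Omega=-\zeta$. Both $\hat h$ and $\hat f$ commute with $\zeta$. It follows that
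$$W_0^\dagger\hat h\hat fW_0=\operatorname{Re}(h\otimes f),\qquad W_0^\dagger\zeta\hat h\hat fW_0=i\operatorname{Im}(h\otimes f), \tag{4.1}$$
where real and imaginary parts are taken entrywise.

The vectors $w_{ij}$ are even, so $W_0$ intertwines $\Gamma$. The antiunitary $W_0^\dagger TW_0$ anticommutes with $\gamma_1,\dots,\gamma_n$. By (2.1) and (4.1), it commutes with all real symmetric matrices on $\mathbb C^\ell\otimes\mathbb C^r$. These conditions determine it up to a phase, so $W_0$ is an embedding after a change of phase.

Let $\mu_I=\gamma_I$ for $|I|\equiv3$ and $\mu_I=\gamma_I\zeta$ for $|I|\equiv1\bmod4$. By (4.1) and Lemma 1 with $V_1=0$, the family $Q$ is simulated to any accuracy by
$$\Lambda^2\theta K_0+\sum_{I,\nu}\mu_I\,\hat h_{I\nu}\hat f_\nu. \tag{4.2}$$
There are at most $512r^2$ *product terms* $\mu\hat h\hat f$, and each $\mu$ has degree $3$, $7$ or $11$.

**Step 2: the product terms.** Write one product term as $\theta'X_1X_2$, where $\theta'$ belongs to a triple inside $\mu$.

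- If $\mu$ has degree three, order the triple so that $\theta'=\mu$. Take $X_1=\hat h$ and $X_2=\hat f$.
- Otherwise, factor $\mu=\theta'AB$ as in Section 3.3. Take $X_1=A$ and $X_2=B\hat h\hat f$.

In both cases $X_1$ and $X_2$ commute, avoid the triple, and have degree $2\bmod4$. We have
$$\theta'X_1X_2=\theta'\Big(\frac{X_1+X_2}2\Big)^2-\theta'\Big(\frac{X_1-X_2}2\Big)^2 .$$
Remove the two squares by two successive uses of (3.3) on this triple. The first use leaves the second square unchanged, because its monomials contain the whole triple. The triple avoids the modes $a_i,b_j$ with $i,j\ge1$, so $\flat$ only multiplies each other product term by a constant.

In the first case, all new terms are cubic. In the second, we also get two product terms of the form $\xi B\hat h\hat f$, whose prefactors have degree four lower than $\mu$. A prefactor of degree $3$, $7$ or $11$ therefore costs $2$, $6$ or $14$ blocks in all.

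**Step 3: the constraint.** The remaining non-cubic terms are multiples of monomials in $\theta K_0$. There are $p-1$ of degree seven and one of degree $p+3$. Their excess is less than $5p/4$, and Section 3.3 removes them.

Since $p\le2r^2$, the total number of Majoranas is at most
$$n+2p+8\big(14\cdot512r^2+\tfrac54p\big)\le60000\,r^2 .$$
The total is congruent to $N$ modulo eight, so we can bring it up to $N$ by using (3.3) with $X=0$. Taking $r=\lfloor\sqrt{N/60000}\rfloor$ and recalling Section 4.1, we obtain:

**Theorem 2.** *There are absolute constants $c>0$ and $N_0$ such that the following holds for even $N\ge N_0$, in the symmetry class of $N$. The ball $\mathbb B(m)$ has cubic simulations on $N$ Majoranas if $m\le cN^{3/2}$. It does not if $m>N^{3/2}/\sqrt6$.*

### 4.3 Consequences at fixed $N$

Throughout this subsection, $N\ge N_0$ is even and $1\le m\le cN^{3/2}$. Apply Lemma 2, with $\eta\le\frac14$, to a cubic simulation $Q'$ of $\mathbb B(m)$.

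**Exact spectra.** Let $Q_*\in\mathcal A(m)$ with $\|Q_*\|\le\frac12$. The map $Q\mapsto Q-F(Q)+Q_*$ sends $\mathbb B(m)$ into itself. At a Brouwer fixed point, $F(Q)=Q_*$ exactly. Rescaling removes the bound on $Q_*$, and decreasing $\eta$ raises the other levels.

**Corollary 4.** *Every element of $\mathcal A(m)$ is unitarily equivalent to the restriction of some cubic supercharge on $N$ Majoranas to its $m$ lowest levels. The other levels can be placed above any given energy.*

The map from $\mathcal C_N$ to $(E_1,\dots,E_m)$ is thus onto the ordered nonnegative tuples. It is semialgebraic, so it has a Borel section. There is consequently a probability law on cubic couplings under which the $m$ lowest levels have exactly the density (2.2).

**Invariants without stabilization.** For $Q\in\mathcal R(m)$, the operator $F(Q)$ is invertible. Hence $Q'$ maps $\mathcal R(m)$ into $\mathcal M_N$. Inside $\mathcal F_N$ we deform this map in three stages:

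- move $U$ to $1$ along $U^t$;
- move $F(Q)$ to $Q$ linearly;
- move $G(Q)$ to $G(0)$ along $G(tQ)$, which is possible because $G$ is defined on the whole ball.

The result is the block inclusion $Q\mapsto Q\oplus G(0)$. For each of the four series of symmetric spaces, this inclusion is an isomorphism on $\pi_j$ in the stable range $j\le m-2$.

**Corollary 5.** *For $j\le m-2$ and a suitable base point, the map $\pi_j(\mathcal M_N)\to\pi_j(\mathcal F_N)=\pi_{N+j}(O)$ is a split surjection.*

**Independent Gaussian couplings.** Take $\delta$ from Lemma 2 with $\eta=\frac14$. Approximate a cubic $\delta/3$-simulation, to within $\delta/3$, by a polynomial map $\varphi:\mathbb B(m)\to\mathcal C_N$. Let $L$ be its Lipschitz constant. For every $y\in\mathcal C_N$ with $\|y\|\le\delta/3$, the resolvent identity shows that $\varphi+y$ is a $\delta$-simulation.

The fixed-point argument with $Q_*=0$ gives $Q_y$, with $\|Q_y\|\le\frac14$, such that $\varphi(Q_y)+y$ has $m$ zero levels. By Weyl's inequality, $\varphi(Q)+y$ has $E_m\le\epsilon^2$ whenever $\|Q-Q_y\|\le\epsilon/L$.

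For small $\epsilon$, the pairs $(Q,y)$ with $E_m\le\epsilon^2$ therefore have volume at least a constant times $\epsilon^{d_m}$. By Fubini's theorem, so does the slice at some fixed $Q$. After translation by $\varphi(Q)$, this slice lies in a fixed bounded set of couplings, where the Gaussian density is bounded below.

**Corollary 6.** *In the cubic SYK model with independent Gaussian couplings, there is $c_N>0$ such that, for all sufficiently small $\epsilon$,*
$$\mathbb P(E_m\le\epsilon^2)\ge c_N\,\epsilon^{\,m(\alpha+1)+\beta m(m-1)} .$$

This is the exponent given by (2.2). In this sense, repulsion at the hard edge is no stronger than the table of [6] predicts. We do not prove a reverse inequality.

## 5 Conclusion and outlook

The eight-fold table of the supersymmetric SYK model also describes the topology of its couplings. Once screening blocks may be added, the cubic supercharges that break supersymmetry form a classifying space for real K-theory, and higher interactions change nothing. At fixed large $N$, cubic couplings reproduce a whole Altland-Zirnbauer matrix space whose dimension is a constant fraction of the number of couplings.

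Several problems remain. We do not know whether $\mathcal M_N$ has fragile invariants that screening removes. For example, the number of its components for large $N\equiv0\bmod8$ is not determined here. Our constant $c$ is very small, and we give no bound on the ratios between couplings, so it would be useful to prove Theorem 2 with polynomially bounded ratios. Finally, one can ask the same questions for $\mathcal N=2$ supercharges, where a screening block would have to preserve $Q^2=0$.

## A Proofs of the perturbative lemmas

**Proof of Lemma 1.** Split $\Lambda^2D+\Lambda V_1+V_0-i$ into blocks with respect to $P$ and $1-P$. The lower diagonal block has inverse $\Lambda^{-2}D^{-1}+O(\Lambda^{-3})$. The off-diagonal blocks are those of $\Lambda V_1$, up to $O(1)$. The Schur complement is therefore
$$P(V_0-V_1D^{-1}V_1-i)P+O(1/\Lambda).$$
Its leading term is a Hermitian operator minus $i$, so has inverse of norm at most one. Block inversion gives the required resolvent on the range of $P$, up to $O(1/\Lambda)$, and $O(1/\Lambda)$ in the other three blocks. The estimates are uniform because $V_0$ and $V_1$ are bounded on $Z$. ∎

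**Proof of Lemma 2.** Polynomials in $(x\pm i)^{-1}$ without constant term are dense in $C_0(\mathbb R)$. For every $g\in C_0(\mathbb R)$, inequality (2.3) therefore gives
$$\|g(Q')-Wg(Q)W^\dagger\|\to0\qquad\text{as }\delta\to0, \tag{A.1}$$
at a rate that depends only on $g$.

Choose $g$ equal to $0$ on $[-1,1]$ and to $1$ for $2\le|x|\le2+1/\eta$. For small $\delta$ we get $\|g(Q')\|<1$, so $Q'$ has no spectrum in the latter set. Its spectral projector $\Pi$ onto $[-2,2]$ is then a fixed, even, continuous function of $Q'$. Hence $\Pi$ is continuous in $z$ and commutes with $\Gamma$ and $T$. By (A.1), $\Pi\to P=WW^\dagger$ and $Q'\Pi\to WQW^\dagger$ uniformly.

Let $U$ be the unitary polar factor of $\Pi P+(1-\Pi)(1-P)$. It is continuous, commutes with $\Gamma$ and $T$, tends to $1$, and satisfies $UP=\Pi U$. Thus $U^\dagger Q'U$ commutes with $P$, and its two blocks obey the stated bounds for small $\delta$. ∎

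## References

[1] A. Altland and M. R. Zirnbauer, *Nonstandard symmetry classes in mesoscopic normal-superconducting hybrid structures*, Phys. Rev. B 55 (1997) 1142.

[2] R. Bott, *The stable homotopy of the classical groups*, Ann. Math. 70 (1959) 313.

[3] A. Kitaev, *Periodic table for topological insulators and superconductors*, arXiv:0901.2686.

[4] L. Fidkowski and A. Kitaev, *The effects of interactions on the topological classification of free fermion systems*, arXiv:0904.2197.

[5] W. Fu, D. Gaiotto, J. Maldacena and S. Sachdev, *Supersymmetric SYK models*, arXiv:1610.08917.

[6] T. Li, J. Liu, Y. Xin and Y. Zhou, *Supersymmetric SYK model and random matrix theory*, arXiv:1702.01738.

[7] T. Kanazawa and T. Wettig, *Complete random matrix classification of SYK models with $\mathcal N=0$, 1 and 2 supersymmetry*, arXiv:1706.03044.

[8] A. M. García-García, Y. Jia and J. J. M. Verbaarschot, *Universality and Thouless energy in the supersymmetric Sachdev-Ye-Kitaev model*, arXiv:1801.01071.

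[9] R. Feng, G. Tian and D. Wei, *Spectrum of SYK model*, arXiv:1801.10073.

[10] M. F. Atiyah and I. M. Singer, *Index theory for skew-adjoint Fredholm operators*, Publ. Math. IHÉS 37 (1969) 5.

[11] S. Stolz and P. Teichner, *What is an elliptic object?*, in *Topology, Geometry and Quantum Field Theory*, Cambridge University Press (2004).

[12] D. Gaiotto, T. Johnson-Freyd and E. Witten, *A note on some minimally supersymmetric models in two dimensions*, arXiv:1902.10249.

[13] Z. Gong, R. H. Jonsson and D. Malz, *Supersymmetric free fermions and bosons: locality, symmetry and topology*, arXiv:2112.07527.

[14] L. C. P. A. M. Müssnich and R. Vasconcellos Vieira, *The weakly interacting tenfold way*, arXiv:2603.16799.

[15] J. Kempe, A. Kitaev and O. Regev, *The complexity of the local Hamiltonian problem*, arXiv:quant-ph/0406180.

[16] R. Oliveira and B. M. Terhal, *The complexity of quantum spin systems on a two-dimensional square lattice*, arXiv:quant-ph/0504050.

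[17] S. Bravyi and M. Hastings, *On complexity of the quantum Ising model*, arXiv:1410.0703.

[18] T. Cubitt, A. Montanaro and S. Piddock, *Universal quantum Hamiltonians*, arXiv:1701.05182.

[19] C. Cade and P. M. Crichigno, *Complexity of supersymmetric systems and the cohomology problem*, arXiv:2107.00011.

[20] Y. Wang, *Zero-energy problems for supersymmetric Hamiltonians on a chain are $\mathrm{QMA}_1$-complete*, arXiv:2608.29333.

[21] P. Nozières and A. Blandin, *Kondo effect in real metals*, J. Physique 41 (1980) 193.
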